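# Recovering generic dynamic Bayesian networks from their lumpings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Merging states in a Bayesian network usually destroys the conditional independences from which its graph is learned. We show that for dynamic networks the graph nevertheless survives. We consider stationary first-order networks with a common finite state space, in which every variable depends on its own previous value and no variable is both a lagged and a contemporaneous parent of the same variable. All variables are lumped by the same non-constant function. If two such networks with generic parameters have the same lumped law, then they have the same graph and the same number of states in each class. Without contemporaneous edges they also have the same conditional probability distributions, up to relabelling merged states and a linear change of coordinates at variables that influence no others. It suffices to observe $2m$ consecutive time points, where $m$ is the largest class size. We also compute the dimension of the lumped model.

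## 1. Introduction

A Bayesian network (BN) describes a random vector by a directed acyclic graph (DAG) and one conditional probability distribution (CPD) per vertex. The usual way to recover the DAG from data is through conditional independence (CI) [10]. Recorded variables, however, are often coarser than those in the mechanism. Instead of $X_v$ with states in $\mathcal A$, one sees $U_v=f(X_v)$ for a surjection $f:\mathcal A\to\mathcal B$.

Hoessly [7] studied when the lumped vector still factorises over the original DAG, and showed that this is a restrictive requirement. This raises the question of what lumped data say about the network when the factorisation is lost.

We answer it for dynamic BNs, in which $n$ variables are observed repeatedly and the same CPDs are used at each time step. There are three parts to the question.

- **(R1)** Does the lumped law determine the graph and the number of merged states?
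- **(R2)** Does it determine the CPDs of the original network?
- **(R3)** What is the dimension of the set of lumped laws?

We assume that each variable depends on its own previous value, and that no parent of a variable acts both with and without a lag. There is no other restriction on the graph. The function $f$ may be any non-constant function, so one bit per variable is enough.

Among networks with generic CPDs, the answer to (R1) is yes (Theorem 7), although the lumped process is not Markov of any order once states are merged. If there are no contemporaneous edges, the answer to (R2) is also yes, up to an explicit and unavoidable ambiguity (Theorem 8). Theorem 9 answers (R3) by a closed formula. As a consequence, among all networks with full support and the given $f$, the true graph is the unique one of least dimension that reproduces a generic lumped law (Corollary 10).

### 1.1. Previous approaches

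For $n=1$ this is the identifiability problem for functions of a discrete-time Markov chain (DTMC), posed by Blackwell and Koopmans [3] and developed in [6, 9]. There a generic transition matrix cannot be recovered, since a continuous group of similarities preserves the lumped law. Lemma 3 is this classical linear algebra. For a network it leaves an ambiguity whose dimension is exponential in $n$, and our task is to remove it.

Hidden Markov models with generic emission probabilities are identifiable [14, 1]. Those arguments need different hidden states to have different emission laws, which fails for merged states. Results on discrete BNs with latent vertices use further observed children to measure the hidden variables [2, 11, 17]. Reconstructing merged states in BNs was approached algorithmically in [5], and learning from ordinal data under a latent Gaussian model in [12]. Requadt and Li [15] identify certain exchangeable multivariate chains from their sum, in a setting where the sum is again Markov. We are not aware of an earlier identifiability theorem for the graph of a dynamic BN with unrestricted tables when every variable is lumped.

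Separating models by their Jacobians is an established technique in algebraic statistics [8]. We borrow two ideas from rigidity theory: comparing tangent spaces at algebraically independent points [4], and deducing global uniqueness from local uniqueness that survives a deletion [16]. Our local statement is proved by degenerating to a continuous-time BN in the sense of [13]. When some state is not merged with any other, we also use the CI observed in [7, Lemma 6].

### 1.2. Content

In §2 we introduce dynamic BNs, their lumpings and the unavoidable ambiguities. In §3 we prove a rigidity theorem and derive the results for (R1)–(R3). Special cases and the role of the assumptions are treated in §4, and open questions in §5. Two proofs are postponed to Appendix A.

## 2. Preliminaries

### 2.1. Graph theory and notation for templates

Let $V=\{1,\dots,n\}$. A *template* $\mathcal G$ assigns to each $v\in V$ a set $L(v)\subseteq V$ of lagged parents and a set $I(v)\subseteq V$ of contemporaneous parents, such that

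- $v\in L(v)$;
- $L(v)\cap I(v)=\emptyset$;
- the edges $w\to v$ with $w\in I(v)$ form a DAG.

The associated DAG on $V\times\mathbb Z$ has edges $(w,t-1)\to(v,t)$ for $w\in L(v)$ and $(w,t)\to(v,t)$ for $w\in I(v)$. Feedback through lagged edges is allowed.

We write $pa(v)=L(v)\cup I(v)$. A vertex $v$ is *terminal* if $v\notin pa(w)$ for all $w\ne v$. The number of terminal vertices is $\tau(\mathcal G)$.

### 2.2. Notations

Let $f:\mathcal A\to\mathcal B$ be a surjection of finite sets with $|\mathcal A|=k$ and $|\mathcal B|\geq2$. Its *classes* are $\mathcal A_b=f^{-1}(b)$, of sizes $m_b$. We apply $f$ coordinatewise to $\mathcal A^V$ and call the fibres *blocks*.

For $x\in\mathcal A^V$, the state $x^{v\to a}$ is obtained by replacing $x_v$ with $a$. The distance between two states is the number of coordinates in which they differ. The point mass at $a$ is $\delta_a$.

Functions on $\mathcal A^V$ are column vectors, measures are row vectors, and $\mathbf 1$ is the constant function one. For $u\in\mathcal B^V$, let $\Pi_u$ be the diagonal projection onto the block $f^{-1}(u)$. A matrix is *block diagonal* if it commutes with every $\Pi_u$. We put $[\xi,P]=\xi P-P\xi$ and
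$$\mathfrak g=\{\xi:\ \xi\text{ is block diagonal and }\xi\mathbf 1=0\}.$$

### 2.3. Dynamic Bayesian networks

A *network* on $\mathcal G$ consists of CPDs $K_v(a\mid z)$, with $a\in\mathcal A$ and $z\in\mathcal A^{pa(v)}$. Writing $c_v(x,y)=(x_{L(v)},y_{I(v)})$, its transition matrix is
$$P(x,y)=\prod_{v\in V}K_v\big(y_v\mid c_v(x,y)\big).\tag{1}$$
The free parameters $\theta$ are the entries $K_v(a\mid z)$ with $a\ne z_v$. Their number is
$$p(\mathcal G)=(k-1)\sum_{v\in V}k^{|pa(v)|}.$$

The network has *full support* if all entries of all CPDs are positive. It then has a unique stationary distribution $\pi$, and $(X_t)_{t\in\mathbb Z}$ denotes the stationary chain. The vector $\pi$ is a rational function of $\theta$, defined wherever $1$ is a simple eigenvalue of $P$.

A network is *generic* if it has full support and its parameters are algebraically independent over $\mathbb Q$. Lebesgue-almost every network is generic. We often use the following fact. If a matrix of rational functions of $\theta$ over $\mathbb Q$ has full rank at one parameter value, then it has full rank at every generic one.

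Define the matrices
$$E_{v,z,a}(x,y)=1[c_v(x,y)=z,\ y_v=a]\prod_{w\ne v}K_w\big(y_w\mid c_w(x,y)\big).$$
The partial derivatives of $P$ are $E_{v,z,a}-E_{v,z,z_v}$ for $a\neq z_v$. They span the *tangent space* $\mathcal T(P)$. Under full support it has dimension $p(\mathcal G)$, because the CPDs are rational functions of $P$.

### 2.4. Lumping of dynamic Bayesian networks

The lumped process is $U_t=f(X_t)$. Its law is given by
$$\mathbb P(U_1=u_1,\dots,U_r=u_r)=\pi\,\Pi_{u_1}P\,\Pi_{u_2}\cdots P\,\Pi_{u_r}\mathbf 1.\tag{2}$$

**Definition 1.** Two networks with the same $\mathcal G$ and $f$ are *equivalent* if $P'=T^{-1}PT$ with $T=\bigotimes_vT_v$, where

- each $T_v$ is an invertible $k\times k$ matrix with row sums one;
- $T_v(a,c)=0$ unless $f(a)=f(c)$;
- $T_v$ is a permutation matrix unless $v$ is terminal.

We call $T$ a *gauge transformation* if $T_v$ is the identity at every non-terminal vertex.

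Gauge transformations form a group of dimension
$$\gamma(\mathcal G)=\tau(\mathcal G)\sum_{b\in\mathcal B}m_b(m_b-1).$$
Its Lie algebra $\mathfrak g_0\subseteq\mathfrak g$ consists of the sums $\sum_{v\text{ terminal}}\xi_v$, where $\xi_v\in\mathfrak g$ acts on coordinate $v$ only.

**Lemma 2.** *Equivalent networks with full support have the same lumped law. Gauge transformations preserve the form (1), with real tables whose rows sum to one. In particular, $[\xi,P]\in\mathcal T(P)$ for $\xi\in\mathfrak g_0$.*

*Proof.* The first claim follows from (2), since $T$ is block diagonal, $T\mathbf 1=\mathbf 1$ and $\pi'=\pi T$. If $v$ is terminal, then $x_v$ and $y_v$ occur in (1) only in the factor $K_v$. For fixed values of the other parents, regard this factor as a matrix indexed by $(x_v,y_v)$. Conjugation replaces it by $T_v^{-1}K_vT_v$, which has row sums one. Differentiating at the identity gives the last claim. ∎

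Gauge transformations near the identity preserve positivity. The ambiguity in Definition 1 therefore cannot be removed.

## 3. Results

When two networks are compared, they have the same $V$ and $\mathcal B$, and primes refer to the second one. Their templates, state spaces and reduction functions may initially differ. The integer $m$ is an upper bound for all class sizes of the networks considered.

### 3.1. Generalities on lumped networks

For a word $\omega=(u_1,\dots,u_m)$ over $\mathcal B^V$, put $P_\omega=\Pi_{u_1}P\,\Pi_{u_2}\cdots P\,\Pi_{u_m}$. Let $M$ be the matrix with rows $\pi P_\omega$, and $N$ the matrix with columns $P_\omega\mathbf 1$. By (2), the law of $(U_1,\dots,U_{2m})$ determines $MN$ and $MPN$.

**Lemma 3.** *For a generic network, $M$ and $N$ have rank $k^n$. Suppose two generic networks give the same law of $(U_1,\dots,U_{2m})$. Then $m_b=m_b'$ for all $b$, so we may identify $(\mathcal A,f)$ with $(\mathcal A',f')$. Moreover, there is an invertible block diagonal $T$ with*
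$$T\mathbf 1=\mathbf 1,\qquad P'=T^{-1}PT.\tag{3}$$

*Proof.* Choose a stochastic matrix $R$ on $\mathcal A$ with distinct positive diagonal entries. Let it be positive between different classes and zero between different states of one class.

For the single chain $R$, summing columns of $N$ over the final letters gives the vectors $(R(a,a)^j)_{a\in\mathcal A_b}$, extended by zero, for $0\le j<m$. These span $\mathbb R^{\mathcal A_b}$ by the Vandermonde determinant. Summing rows of $M$ over the initial letters likewise gives $(\pi(a)R(a,a)^j)_{a\in\mathcal A_b}$. So both ranks are $k$.

Every template allows $n$ independent copies of $R$. For these, $M$ and $N$ are tensor powers and have rank $k^n$. This proves the first claim.

Now $MN=M'N'$ implies $\ker N=\ker N'$. Hence $N=TN'$ for a unique isomorphism $T$, and $MT=M'$. From $MPN=M'P'N'$ we get $PT=TP'$. The columns of $N$ with first letter $u$ span the functions supported on block $u$, so $T$ respects blocks. The block $(b,\dots,b)$ gives $m_b^n=(m'_b)^n$. Finally, the columns of $N$ and of $N'$ sum to $\mathbf 1$, so $T\mathbf 1=\mathbf 1$. ∎

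The matrix $T$ may mix all $n$ coordinates inside each block. To constrain it, we differentiate (3). We use derivations $\partial:\mathbb R\to\mathbb R$, that is, $\mathbb Q$-linear maps satisfying the Leibniz rule, and apply them entrywise.

**Lemma 4.** *In the situation of Lemma 3, the values of a derivation $\partial$ on the parameters $\theta$ can be prescribed arbitrarily. In particular, each $Z\in\mathcal T(P)$ equals $\partial P$ for some $\partial$. With $\xi=T^{-1}\partial T$ we have*
$$T^{-1}ZT=\partial P'+[\xi,P'],\qquad \partial P'\in\mathcal T(P'),\quad \xi\in\mathfrak g.\tag{4}$$

*Proof.* Extend $\theta$ to a transcendence basis of $\mathbb R$ over $\mathbb Q$. Any assignment of values on this basis extends to a derivation, as the characteristic is zero. Apply $\partial$ to $PT=TP'$ and to $T\mathbf 1=\mathbf 1$. The chain rule gives $\partial P'\in\mathcal T(P')$. ∎

### 3.2. Rigidity outside a window

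We show that the commutator in (4) can be controlled even if we know nothing about certain entries of the left-hand side.

Call $f$ *thick* if every class has at least two elements. If $f$ is not thick, fix a state $0$ that forms a class by itself.

**Definition 5.** A *window* consists of a vertex $v$ and two different labels $b,b'\in\mathcal B$, where $b=f(0)$ if $f$ is not thick. We associate to it
$$C=\begin{cases}\{z\in\mathcal A^{pa(v)}:f(z_v)=b\}&\text{if $f$ is thick},\\ \{(0,\dots,0)\}&\text{otherwise},\end{cases}$$
$$\Omega=\{(x,y):c_v(x,y)\in C,\ f(y_v)=b'\},$$
$$\mathcal D(P)=\Big\{\sum_{z\in C}\sum_{a\in\mathcal A_{b'}}\kappa(z,a)E_{v,z,a}\ :\ \sum_{a\in\mathcal A_{b'}}\kappa(z,a)=0\text{ for all }z\in C\Big\}.$$

The elements of $\mathcal D(P)$ lie in $\mathcal T(P)$ and vanish outside $\Omega$. Membership of $(x,y)$ in $\Omega$ depends only on $f(x)$ and $f(y)$. Conjugation by a block diagonal matrix therefore preserves the property of vanishing outside $\Omega$.

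**Theorem 6.** *Consider a generic network and a window. Let $Z\in\mathcal T(P)$ and $\xi\in\mathfrak g$, and suppose that $Z+[\xi,P]$ vanishes outside $\Omega$. Then*
$$\xi\in\mathfrak g_0\qquad\text{and}\qquad Z+[\xi,P]\in\mathcal D(P).$$

*Proof.* Call $(w,z,a)$ a window triple if $w=v$, $z\in C$ and $f(a)=b'$. Choose a rational basis $(\xi^{(i)})$ of a complement of $\mathfrak g_0$ in $\mathfrak g$. We claim that the following matrices, restricted to the complement of $\Omega$, are linearly independent:

- (i) $E_{w,z,a}-E_{w,z,z_w}$, for all non-window triples with $a\ne z_w$;
- (ii) $E_{v,z,z_v}$, for $z\in C$;
- (iii) the commutators $[\xi^{(i)},P]$.

It suffices to verify this at one parameter value. Take
$$K_w(a\mid z)=1[a=z_w]+\varepsilon Q_w(a\mid z).$$
Here the rates $Q_w(a\mid z)$ with $f(a)\ne f(z_w)$ are positive and algebraically independent. The rates between different states of one class are zero, and $\sum_aQ_w(a\mid z)=0$. Then $P=\mathrm{Id}+\varepsilon Q+O(\varepsilon^2)$. The matrix $Q$ has zero row sums, vanishes at distance at least two, and satisfies
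$$Q(x,x^{w\to a})=Q_w(a\mid x_{pa(w)})\qquad(a\ne x_w).\tag{5}$$

Divide the matrices (iii) by $\varepsilon$ and let $\varepsilon\to0$. They tend to $[\xi^{(i)},Q]$, while
$$E_{w,z,a}(x,y)\longrightarrow 1[x_{pa(w)}=z,\ y=x^{w\to a}].$$

Consider a linear relation among these limits outside $\Omega$. Only (iii) contributes at distance at least two. By Lemma 11 in §A.1, the coefficients of (iii) vanish.

For a triple in (i), choose $x$ with $x_{pa(w)}=z$. The entry $(x,x^{w\to a})$ is outside $\Omega$. For $w\ne v$ this holds because $b\ne b'$, and for $w=v$ because the triple is not a window triple. Among (i) and (ii), only this triple contributes to that entry, so its coefficient vanishes. The limits of (ii) are nonzero diagonal matrices with disjoint supports, and the diagonal is outside $\Omega$. Thus the limits are independent, and the claim holds for small $\varepsilon>0$.

Now return to the generic network. Write $\xi=\xi^0+\xi^1$, with $\xi^0\in\mathfrak g_0$ and $\xi^1$ in the chosen complement. By Lemma 2,
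$$Z+[\xi^0,P]=\sum_{w,z}\sum_{a\neq z_w}\kappa(w,z,a)\big(E_{w,z,a}-E_{w,z,z_w}\big).$$
For a window triple, $E_{v,z,a}$ vanishes outside $\Omega$. The claim therefore gives $\xi^1=0$, $\kappa=0$ on non-window triples, and $\sum_{a\in\mathcal A_{b'}}\kappa(v,z,a)=0$ for $z\in C$. ∎

### 3.3. Results for (R1)

**Theorem 7.** *Suppose two generic networks, on templates as in §2.1, give the same law of $(U_1,\dots,U_{2m})$. Then they have the same class sizes and the same template.*

*Proof.* Lemma 3 gives the class sizes and a matrix $T$ satisfying (3). Fix $v\in V$.

*Case 1: $f$ is thick.* Choose a window at $v$. In this case $\Omega$ does not depend on the template. Let $Z\in\mathcal D(P)$. Then $T^{-1}ZT$ vanishes outside $\Omega$ and has the form (4). Theorem 6, applied to the second network, gives
$$T^{-1}\mathcal D(P)\,T\subseteq\mathcal D(P').\tag{6}$$

Define the block support of a matrix $Z$ as $\{(u,\tilde u):\Pi_uZ\Pi_{\tilde u}\ne0\}$. It is unchanged by conjugation with $T$.

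Take $z\in C$ and different $a,\tilde a\in\mathcal A_{b'}$. By full support, the block support of $E_{v,z,a}-E_{v,z,\tilde a}$ is a single cylinder, obtained by fixing $u$ on $L(v)$ and $\tilde u$ on $I(v)\cup\{v\}$. The block support of any element of $\mathcal D(P')$ is a union of cylinders obtained by fixing $u$ on $L'(v)$ and $\tilde u$ on $I'(v)\cup\{v\}$.

By (6), a cylinder of the first kind contains one of the second kind. Since $|\mathcal B|\ge2$, this forces $L(v)\subseteq L'(v)$ and $I(v)\subseteq I'(v)$. Exchanging the networks gives equality.

*Case 2: $f$ is not thick.* Put
$$\varphi(y)=1[y_{I'(v)}=0],\qquad \psi(y)=\varphi(y)\,1[y_v=0],\qquad Y=\{x:x_{L'(v)}=0\}.$$
With $q=K'_v(0\mid0,\dots,0)$, the function $P'(\psi-q\varphi)$ vanishes on $Y$. Both $\varphi$ and $\psi$ are constant on blocks, so $T$ fixes them. Also $Y$ is a union of blocks. Hence $P(\psi-q\varphi)=TP'(\psi-q\varphi)$ vanishes on $Y$, and
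$$P\psi(x)\,P\varphi(\tilde x)=P\psi(\tilde x)\,P\varphi(x)\qquad(x,\tilde x\in Y).\tag{7}$$
Since $\theta$ is generic, (7) holds for all networks on $\mathcal G$.

Suppose $w\in L(v)\setminus L'(v)$. Let $K_v(0\mid z)$ be a non-constant function of $z_w$ alone, and let all other CPDs be uniform. Then $P\varphi$ is a positive constant, while $P\psi$ varies with $x_w$ on $Y$. This contradicts (7). By symmetry, $L(v)=L'(v)$.

Suppose next that $w\in I(v)\setminus I'(v)$. Then $w\notin L(v)=L'(v)$. Use the same CPDs, except that $K_w(a\mid z)=1[a=z_w]$. Now $y_w=x_w$, and we obtain the same contradiction. By symmetry, $I(v)=I'(v)$. ∎

**Remark 1.** By the ergodic theorem, a single infinite lumped trajectory almost surely determines the stationary law of $(U_1,\dots,U_{2m})$. This holds for any initial distribution, so the initial distribution need not be known.

### 3.4. Results for (R2)

**Theorem 8.** *Suppose two generic networks give the same law of $(U_1,\dots,U_{2m})$, and one of them has no contemporaneous edges. Then they are equivalent in the sense of Definition 1.*

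*In particular, if moreover no vertex is terminal, then their CPDs coincide after relabelling the states of each variable within their classes.*

The proof is in §A.2. We apply Theorem 6 to perturbations that reset one variable to a fixed state. These force $T$ to be a tensor product. A variable that is read both by itself and by another variable then admits only permutations.

### 3.5. Results for (R3)

Let $\Phi$ be the rational map sending $\theta$ to the law of $(U_1,\dots,U_{2m})$. The *lumped model* is the Zariski closure of its image.

**Theorem 9.** *For every template as in §2.1, the lumped model has dimension*
$$d(\mathcal G)=(k-1)\sum_{v\in V}k^{|pa(v)|}-\tau(\mathcal G)\sum_{b\in\mathcal B}m_b(m_b-1).$$

*Proof.* We compute the kernel of the differential of $\Phi$ at a generic $\theta$. Use a dot for the derivative in a direction of this kernel. Then $\dot MN+M\dot N=0$. As $M$ is injective and $N$ is surjective, there is a matrix $\xi$ with
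$$\dot N=\xi N,\qquad \dot M=-M\xi.$$
Each column of $N$ and its derivative are supported on the same block, and the columns of $N$ sum to $\mathbf 1$. Hence $\xi\in\mathfrak g$.

Differentiating $MPN$ gives $\dot P=[\xi,P]$. Theorem 6, with any window, gives $\xi\in\mathfrak g_0$.

Conversely, every $\xi\in\mathfrak g_0$ gives a direction in the kernel by Lemma 2. If $[\xi,P]=0$, then $\xi P_\omega\mathbf 1=P_\omega\xi\mathbf 1=0$ for all $\omega$, so $\xi=0$. The kernel thus has dimension $\gamma(\mathcal G)$, and the rank is $p(\mathcal G)-\gamma(\mathcal G)$. ∎

This allows a comparison with networks that are not generic.

**Corollary 10.** *Consider a generic network on $\mathcal G$. Let a second network on $\mathcal G'$ have full support, the same $(\mathcal A,f)$, and the same law of $(U_1,\dots,U_{2m})$.*

1. *Either $\mathcal G'=\mathcal G$ or $d(\mathcal G')>d(\mathcal G)$.*
2. *The possible second networks with $\mathcal G'=\mathcal G$ lie in finitely many equivalence classes. If $\mathcal G$ has no contemporaneous edges, they lie in one class.*

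*Proof.* Suppose $d(\mathcal G')\le d(\mathcal G)$. Let $\mathbb K$ be the field generated over $\mathbb Q$ by the common lumped probabilities. By Theorem 9 it has transcendence degree $d(\mathcal G)$. Since $M'N'=MN$, the matrix $N'$ has rank $k^n$.

Choose a gauge transformation $S$ for $\mathcal G'$ near the identity, whose $\gamma(\mathcal G')$ free entries are algebraically independent over $\mathbb Q(\theta')$. Let $\theta''$ be the parameters of $S^{-1}P'S$. This network has full support and the same lumped law.

The equation $N'=SN''$ determines $S$, so $\theta''$ has transcendence degree $\gamma(\mathcal G')$ over $\mathbb Q(\theta')$. As $\mathbb K$ lies in both $\mathbb Q(\theta')$ and $\mathbb Q(\theta'')$,
$$\operatorname{trdeg}_{\mathbb Q}\mathbb Q(\theta'')\ \ge\ d(\mathcal G)+\gamma(\mathcal G')\ \ge\ p(\mathcal G').$$
Thus $\theta''$ is generic. Theorem 7 gives (1), and Theorem 8 gives the last assertion of (2).

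For finiteness, note that $\Phi(\theta)$ is a generic point of the lumped model. Its fibre, among complex parameters for which $1$ is a simple eigenvalue, has dimension $\gamma(\mathcal G)$. The matrix $N$ has full rank throughout this fibre, so the complex gauge group acts freely on it. Every orbit therefore has the dimension of the fibre, and there are finitely many orbits. Two real points of one orbit differ by a real gauge transformation, because it is determined by their matrices $N$. ∎

## 4. Examples and special cases

### 4.1. DTMCs

For $n=1$ the only vertex is terminal. Theorem 9 gives the classical count $k^2-\sum_bm_b^2$ [6, 9], and the transition matrix cannot be recovered once two states are merged.

Now let the chain drive a second variable, so that $L(1)=\{1\}$ and $L(2)=\{1,2\}$. The second variable has an unknown CPD and is also observed only after lumping. Nevertheless, by Theorem 8 the transition matrix of the first variable is generically determined up to relabelling.

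### 4.2. Loss of the factorisation

Consider a generic network with $k>|\mathcal B|$, and let $u$ be a block with more than one state. The matrix $\Pi_uP\Pi_u$ is invertible on this block, since this holds at $P=\mathrm{Id}$. By Lemma 3, the matrix $M(\Pi_uP\Pi_u)^rN$ has rank greater than one for every $r\geq1$.

Its nonzero entries are the joint probabilities of a past, a run of $r+1$ copies of $u$, and a future. For a Markov process of order at most $r+1$, this matrix would have rank one. Hence $(U_t)$ is not Markov of any order, and in particular property (D1) of [7] fails. Theorem 7 thus recovers a graph over which the observed process does not factorise.

### 4.3. The sprinkler network

Take the DAG of [7, Example 1]: rain influences the sprinkler, and both influence the grass. Each variable has three states, two of which are merged. Use this DAG for the contemporaneous edges, and let each variable also depend on its value on the previous day.

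There are $2(3+9+27)=78$ parameters, and only the grass is terminal. The lumped model therefore has dimension $76$. The law of four consecutive days of binary records distinguishes a generic network of this form from generic networks with the same $f$ on every other template.

### 4.4. The role of the assumptions

Genericity cannot be omitted. If $K_v(\mathcal A_b\mid z)$ never depends on $z$, then all lumped variables are independent, whatever the template.

The analogue of Theorem 7 fails for general static BNs, even up to Markov equivalence. Let $\mathcal A=\mathcal B\times\mathcal B$, with $f$ the first projection. For any random vector $(U_1,U_2,U_3)$, the variables
$$X_1=(U_1,U_1),\qquad X_2=(U_2,U_1),\qquad X_3=(U_3,U_3)$$
form a Markov chain. So every chain on three vertices, in any order, produces every lumped law.

The condition $L(v)\cap I(v)=\emptyset$ cannot simply be dropped either. If $L(1)=L(2)=\{1,2\}$, then a contemporaneous edge in either direction allows every transition matrix on $\mathcal A^2$.

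## 5. Discussion

Lumping a generic dynamic BN of the kind considered here destroys its factorisation but leaves its graph identifiable among generic networks. The only continuous parameters lost are the gauge parameters of terminal vertices. This complements the conditions in [7], which describe networks whose factorisation is preserved.

Several questions remain open. With contemporaneous edges we determine the CPDs only up to finitely many equivalence classes. Corollary 10 does not describe the non-generic networks on templates of larger dimension that reproduce a generic lumped law. Such networks arise by adding unused edges, and we have not shown that this is their only source.

Our proofs give neither an efficient reconstruction algorithm nor sample size bounds. It would also be useful to treat vertex-dependent reduction functions, and to determine which static DAGs can be recovered from their lumpings.

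## Appendix A. Proofs

### A.1. The continuous-time computation

**Lemma 11.** *Fix a window $(v,b,b')$, and let $Q$ be the matrix in (5), with the rates chosen there. Suppose $\xi\in\mathfrak g$ and $[\xi,Q](x,y)=0$ for all $(x,y)\notin\Omega$ at distance at least two. Then $\xi\in\mathfrak g_0$.*

*Proof.* *Step 1.* The restriction of $Q$ to a block is diagonal. Its diagonal entries are distinct, because $w\in pa(w)$ for every $w$ and the rates are algebraically independent. If $x,y$ lie in one block, then $(x,y)\notin\Omega$ and
$$[\xi,Q](x,y)=\xi(x,y)\big(Q(y,y)-Q(x,x)\big).$$
Hence $\xi(x,y)=0$ whenever $x$ and $y$ have distance at least two.

*Step 2.* Fix $w\in V$ and different states $a,\tilde a$ in one class. Write states of the network as $(a,s)$ with $s\in\mathcal A^{V\setminus\{w\}}$, and put
$$h(s)=\xi\big((a,s),(\tilde a,s)\big).$$

A *move* is a change $s\to s'=s^{j\to c}$ with $j\ne w$ and $f(c)\ne f(s_j)$. Call it *available* if the pair $x=(a,s)$, $y=(\tilde a,s')$ is outside $\Omega$. An unavailable move has $j=v$, goes from class $b$ to class $b'$, and satisfies $(a,s)_{pa(v)}\in C$.

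By Step 1, the only intermediate state contributing to $(\xi Q)(x,y)$ is $(\tilde a,s)$. The only one contributing to $(Q\xi)(x,y)$ is $(a,s')$. Each available move therefore gives
$$h(s)\,Q_j\big(c\mid(\tilde a,s)_{pa(j)}\big)=Q_j\big(c\mid(a,s)_{pa(j)}\big)\,h(s').\tag{8}$$

A *$j$-line* is a set of states $s$ obtained by varying only $s_j$. Between two points of a line that lie in different classes, at least one of the two moves is available. So each line is connected by available moves, if directions are ignored.

*Step 3.* If $w$ is terminal, the two rates in (8) are equal. Hence $h$ is constant.

Otherwise choose $j\ne w$ with $w\in pa(j)$. Every $j$-line contains a cycle of distinct available moves, again ignoring directions:

- If $j\neq v$, all moves are available, and we use a move and its reverse.
- The same applies if $j=v$ and $f$ is not thick. Indeed $a\ne0$, so $(a,s)_{pa(v)}\notin C$.
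- If $j=v$ and $f$ is thick, we use the four moves from two states of $\mathcal A_{b'}$ to two states of $\mathcal A_b$.

Since $w\in pa(j)$, all rates occurring in (8) along this cycle are different members of our algebraically independent family. Going around the cycle gives $h(s)=\rho h(s)$, where $\rho$ is a nontrivial Laurent monomial in these rates. Thus $h(s)=0$. By connectedness, $h$ vanishes on every $j$-line, so $h=0$.

It follows that $\xi$ agrees off the diagonal with an element of $\mathfrak g_0$. Their difference is diagonal and annihilates $\mathbf 1$, so it is zero. ∎

### A.2. Proof of Theorem 8

By Theorem 7 the templates agree, so $I(v)=\emptyset$ in both networks. Let $T$ satisfy (3). We show that it has the form in Definition 1.

Let $W_v$ be the space of functions of $x_v$ alone, and $W_{-v}$ the space of functions not depending on $x_v$. Then $W_v=\bigcap_{w\ne v}W_{-w}$. Define the substitution operator
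$$(e_{v,a}\varphi)(x)=\varphi(x^{v\to a}),$$
which takes values in $W_{-v}$.

Fix a window $(v,b,b')$ and $a\in\mathcal A_{b'}$. Let $\Pi_C$ be the diagonal projection onto $\{x:x_{L(v)}\in C\}$. It commutes with $T$. By Lemma 4, choose a derivation with
$$\partial K_v(\cdot\mid z)=\delta_a-K_v(\cdot\mid z)\qquad(z\in C)\tag{9}$$
that annihilates all other parameters. Then $\partial P=\Pi_CP(e_{v,a}-\mathrm{Id})$.

The analogous matrix $\Pi_CP'(e_{v,a}-\mathrm{Id})$ lies in $\mathcal T(P')$. Subtracting it from $T^{-1}(\partial P)T$ leaves
$$T^{-1}\Pi_CPe_{v,a}T-\Pi_CP'e_{v,a},$$
which vanishes outside $\Omega$. By (4) and Theorem 6,
$$T^{-1}\partial T\in\mathfrak g_0\tag{10}$$
and
$$\Pi_CP'\,T^{-1}e_{v,a}T=\sum_{c\in\mathcal A_{b'}}D_c\,\Pi_CP'e_{v,c},\tag{11}$$
where the $D_c$ are diagonal matrices with sum $\mathrm{Id}$. Here we used that, without contemporaneous edges, $E_{v,z,c}$ is the restriction of $Pe_{v,c}$ to the rows with $x_{L(v)}=z$.

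Applying (11) to $\varphi\in W_{-v}$ and multiplying by $T$ gives
$$\Pi_CP\,e_{v,a}T\varphi=\Pi_CP\,T\varphi.\tag{12}$$

**Case 1: $f$ is thick.**

*The spaces $W_{-v}$ are preserved.* The maps $\Pi_CP$ and $\Pi_CP'$ are injective on $W_{-v}$, since this holds at $P=\mathrm{Id}$. Let $\varphi\in W_{-v}$. By (12), the function $\psi_b=e_{v,a}T\varphi$ is the same for all $a\notin\mathcal A_b$. Thus $T\varphi=\psi_b$ wherever $f(x_v)\ne b$. This holds for every $b$, so for $\tilde b\ne b$,
$$T\varphi-\psi_b=1[x_v\in\mathcal A_b]\,(\psi_{\tilde b}-\psi_b).$$
The rows of $P$ are product measures. Hence (12) yields
$$0=K_v(\mathcal A_b\mid\cdot)\ \Pi_CP(\psi_{\tilde b}-\psi_b).$$
Positivity and injectivity give $\psi_{\tilde b}=\psi_b$, so $T\varphi\in W_{-v}$. Consequently $T$ preserves every $W_v$. Let $T_v$ be its restriction to $W_v$. This matrix is invertible, preserves classes and has row sums one.

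*The matrix $T$ is a tensor product.* Apply (11) to the function $1[x_v=c]$. This shows that $D_c$ equals the constant $T_v(a,c)$ on the range of $\Pi_C$. By injectivity on $W_{-v}$, equation (11) becomes
$$e_{v,a}T=T\sum_cT_v(a,c)\,e_{v,c}.\tag{13}$$
This holds for every $v$ and $a$. Composing these identities over $v$, and using $T\mathbf 1=\mathbf 1$, gives
$$(T\varphi)(x)=\sum_y\prod_vT_v(x_v,y_v)\,\varphi(y).$$

*Non-terminal factors are permutations.* Let $w\in L(v)$ with $w\ne v$. Take a window at $v$, different states $a,\tilde a\in\mathcal A_{b'}$, and a diagonal matrix $g$ whose entries depend only on $x_w$. Then
$$g\,\Pi_CP(e_{v,a}-e_{v,\tilde a})\in\mathcal D(P).$$
Put $G=T^{-1}gT$, which acts on coordinate $w$ only, and $\eta_c=T_v(a,c)-T_v(\tilde a,c)$. By (6) and (13), there are diagonal matrices $\tilde D_c$ with
$$G\,\Pi_CP'\sum_c\eta_ce_{v,c}=\sum_c\tilde D_c\,\Pi_CP'e_{v,c}.$$
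As $T_v$ is invertible, some $\eta_c$ is nonzero. Applying both sides to $1[x_v=c]\,\psi$ with $\psi\in W_w$ gives
$$\eta_c\,G\,\Pi_CP'\psi=\tilde D_c\,\Pi_CP'\psi.$$

Fix all coordinates except $x_w$, with $x_v\in\mathcal A_b$. On this line the functions $P'\psi$ exhaust $\mathbb R^{\mathcal A}$, because the corresponding $k\times k$ table of $K'_w$ is invertible by genericity. Thus $G$ is diagonal. Conjugation by $T_w$ therefore preserves diagonal matrices, so $T_w$ has one nonzero entry in each row and column. Its row sums are one, so it is a permutation matrix.

**Case 2: $f$ is not thick.**

Write $\nu_v=K_v(\cdot\mid0,\dots,0)$. The row of $P$ at the all-zero state is $\nu=\bigotimes_v\nu_v$. This state is a block by itself, so the corresponding row of $P'$ is $\nu T$.

For $c\ne0$, let $\partial_{w,c}$ be the derivation (9) for the vertex $w$ and the state $c$. Then $\partial_{w,c}\nu_w=\delta_c-\nu_w$, and $\partial_{w,c}\nu_j=0$ for $j\ne w$. Call a number *constant* if all these derivations annihilate it. We use the following observation.

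> $(*)$ If an expression in $\nu_1,\dots,\nu_n$ with constant coefficients vanishes and is linear in each $\nu_w$ for $w\in J\subseteq V$, then it still vanishes when these $\nu_w$ are replaced by arbitrary vectors.

Indeed, applying $1+\partial_{w,c}$ replaces $\nu_w$ by $\delta_c$. This can be done successively for any subset of $J$. The vector $\nu_w$ and the point masses $\delta_c$ with $c\ne0$ form a basis, so $(*)$ follows by multilinearity.

*The spaces $W_{-v}$ are preserved.* By (10), each $\partial=\partial_{w,c}$ satisfies $\partial T=T\xi$ with $\xi\in\mathfrak g_0$. Since $\xi$ preserves $W_{-v}$, the identity $\partial(T\varphi)=T(\xi\varphi+\partial\varphi)$ shows that $TW_{-v}$ is stable under $\partial$.

Let $\psi$ belong to the reduced echelon basis of $TW_{-v}$. Then $\partial\psi$ lies in this space and vanishes at all pivot positions. Hence $\psi$ has constant entries. By (12),
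$$\Big((\delta_a-\nu_v)\otimes\bigotimes_{w\ne v}\nu_w\Big)\psi=0\qquad(a\ne0).$$
By $(*)$, the factors with $w\ne v$ may be arbitrary. The vectors $\delta_a-\nu_v$ span the measures of total mass zero. Thus $\psi\in W_{-v}$.

As before, $T$ preserves each $W_v$. Define $T_v$ by restriction, and put $\hat T=\bigotimes_vT_v$.

*The matrix $T$ is a tensor product.* The measure $\nu T$ is a row of $P'$, so it is a product measure. Its marginals are $\nu_vT_v$, which gives $\nu T=\nu\hat T$.

Write $\xi=\sum_v\xi_v$, with $\xi_v=0$ at non-terminal vertices. Restricting $\partial T=T\xi$ to $W_v$ gives $\partial T_v=T_v\xi_v$. Hence $\partial\hat T=\hat T\xi$, and $T\hat T^{-1}$ has constant entries. Applying $(*)$ to $\nu(T\hat T^{-1}-\mathrm{Id})=0$ gives $T=\hat T$.

*Non-terminal factors are permutations.* Let $w\in L(v)$ with $w\ne v$. Write $x^c$ for the state with coordinate $w$ equal to $c$ and all others zero. Every row of $T^{-1}P=P'T^{-1}$ is a tensor product of vectors. Take the row at $x^a$ and sum out all coordinates except $v$ and $w$. This shows that the matrix
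$$\sum_{c\in\mathcal A}T_w^{-1}(a,c)\ K_v\big(\cdot\mid x^c_{L(v)}\big)\otimes K_w\big(\cdot\mid x^c_{L(w)}\big)$$
has rank at most one.

By genericity, each of the two families of $k$ vectors in this sum is linearly independent. The rank therefore equals the number of nonzero entries in row $a$ of $T_w^{-1}$. Since $T_w^{-1}$ is invertible with row sums one, it is a permutation matrix. ∎
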